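\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\Mn}{M$^\natural$}
\DeclareMathOperator{\spn}{span}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{Improving Exchanges for Partitions of a Matroid Base}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ and $B$ be disjoint bases of a matroid. By a theorem of Greene and Magnanti (1975), every partition $B_1,\dots,B_k$ of $B$ has a companion partition $A_1,\dots,A_k$ of $A$ such that each $A_i$ can replace $B_i$ in $B$. In their work on stable matchings, Cs\'aji, Kir\'aly and Yokoi (2022) showed that if $A$ is the optimal base for a total order and the parts are singletons, then all the replacements can be chosen to be improvements. We prove a common generalization: if $A$ is optimal, then for \emph{every} partition of $B$ one can choose the partition of $A$ so that each $B_i$ is replaced by $A_i$ through a sequence of improving single exchanges. With ``improving'' read as ``not worsening'', this also holds for valuated matroids and for interval orders. The proof is topological. It rests on a Hall-type theorem for gross-substitutes valuations that extends the matroid partition theorem. For totally ordered matroids of rank $r$ represented over a field, we find the partition with $O(r^3)$ field operations once $A$ is written in the basis $B$. In contrast, if $A$ is not assumed to be optimal, then deciding whether such a partition exists is NP-complete, even for parts of size at most three.
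\end{abstract}

\section{Introduction}

Basis exchange theorems are the usual means of comparing two solutions of a problem with matroid constraints. They cut the difference of two bases into pieces, each of which is a feasible move on its own. Brualdi \cite{Bru} showed that the pieces can be single exchanges. Greene and Magnanti \cite{GM} showed that one may prescribe an arbitrary partition of one base and still find matching pieces in the other.

When preferences are ordinal, feasibility is not enough: one also needs to know that each move is an improvement. Cs\'aji, Kir\'aly and Yokoi \cite{CKY} met this difficulty while approximating maximum matroid kernels, the stable matchings of Fleiner's matroid model \cite{Fle}. Their analysis rests on an ordered form of Brualdi's theorem. If $A$ is the optimal base of a totally ordered matroid and $B$ is a base disjoint from it, then $A$ and $B$ can be paired so that, for each pair $(a,b)$, the set $B-b+a$ is a base and $a$ is better than $b$.

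This paper asks whether the Greene--Magnanti theorem has an ordered form too. Suppose that the elements of $B$ are divided among $k$ owners. Can the optimal base be divided among them so that each owner, acting alone, can trade its old share for its new one and gain by doing so? We show that the answer is yes, and that each owner can even make the trade one element at a time, gaining at every step.

The standard arguments run into obstacles here. The shares that suit one owner must satisfy a matroid condition and an order condition at once, and the resulting partition problem is NP-complete in general. Nor can the owners be served one after another by symmetric exchanges (Example~\ref{ex:peel}). We show instead that the shares suiting an owner form a simplicial complex of high topological connectivity.

\subsection{Basic definitions}

All ground sets are finite. We write $[k]=\{1,\dots,k\}$, and $X-x+y$ for $(X\setminus\{x\})\cup\{y\}$. For matroid terminology we follow Schrijver \cite{Sch}.

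\subsubsection*{Exchange sequences.}
Let $B$ be a base of a matroid on $S$, and let $B'\subseteq B$ and $A'\subseteq S\setminus B$ have the same size $s$. An \emph{exchange sequence from $B'$ to $A'$} consists of orderings $b_1,\dots,b_s$ of $B'$ and $a_1,\dots,a_s$ of $A'$ such that all the sets
\[
T_0=B,\qquad T_j=T_{j-1}-b_j+a_j\quad (j\in[s])
\]
are bases. Every exchange sequence in this paper starts from the base called $B$.

A \emph{totally ordered matroid} is a matroid with a total order $\succ$ on $S$. Its \emph{optimal base} $A$ is the one found by the greedy algorithm. Equivalently, each $b\notin A$ is spanned by $\{a\in A: a\succ b\}$. An exchange sequence is \emph{improving} if $a_j\succ b_j$ for all $j$. A partial order is an \emph{interval order} if there are real intervals $[l_s,u_s]$ such that $s\succ t$ holds exactly when $l_s>u_t$.

\subsubsection*{Valuated matroids.}
A function $\omega\colon 2^S\to\R\cup\{-\infty\}$ is a \emph{valuated matroid} \cite{DW} if the sets of finite value are the bases of a matroid and the following holds. For all bases $X,Y$ and every $x\in X\setminus Y$, there is $y\in Y\setminus X$ with
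\begin{equation}\label{eq:val}
\omega(X)+\omega(Y)\le \omega(X-x+y)+\omega(Y+x-y).
\end{equation}
By the symmetric exchange property \cite{Bru}, a linear weight function on the bases of any matroid is an example. The \emph{loss} of an exchange sequence is $\sum_j\max\{0,\ \omega(T_{j-1})-\omega(T_j)\}$.

\subsubsection*{Gross substitutes.}
Let $f\colon 2^E\to\R\cup\{-\infty\}$ with $f(\emptyset)$ finite. The function $f$ is \emph{\Mn-concave} \cite{MS} if for all $X,Y$ of finite value and every $x\in X\setminus Y$,
\begin{equation}\label{eq:nat}
f(X)+f(Y)\le f(X-x+y)+f(Y+x-y)\quad\text{for some } y\in (Y\setminus X)\cup\{0\}.
\end{equation}
Here $0$ is a dummy symbol, and adding or removing it has no effect. This is the gross-substitutes condition of economics \cite{FY}. We do not assume that $f$ is monotone.

Call $X$ \emph{acceptable} for $f$ if it has an ordering $x_1,\dots,x_s$ with
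\[
f(\emptyset)\le f(\{x_1\})\le f(\{x_1,x_2\})\le\dots\le f(X).
\]
The \emph{demand} $d_f(Y)$ is the largest size of a set that maximizes $f$ among the subsets of $Y$.

\subsection{Our contribution}

Our main result answers the question above for every matroid.

\begin{theorem}\label{thm:ordered}
Let $A$ be the optimal base of a totally ordered matroid, let $B$ be any base, and let $B_1,\dots,B_k$ be a partition of $B\setminus A$. Then there is a partition $A_1,\dots,A_k$ of $A\setminus B$ such that for each $i\in[k]$ there is an improving exchange sequence from $B_i$ to $A_i$.
\end{theorem}

For singleton parts this is the exchange theorem of \cite{CKY}. If all elements of $A$ are placed first in the order, it gives the Greene--Magnanti theorem. It also implies that, for a maximum-weight base $A$, the Greene--Magnanti partition can be chosen with $w(A_i)\ge w(B_i)$ for every $i$. To our knowledge, even this consequence is new for arbitrary partitions into $k\ge3$ parts.

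We derive Theorem~\ref{thm:ordered} from a statement about two arbitrary bases of a valuated matroid. Give each pair $(a,b)\in(A\setminus B)\times(B\setminus A)$ the \emph{gain} $\omega(A-a+b)-\omega(A)$. Let $\mu$ be the maximum total gain of a set of disjoint pairs. The empty set is allowed, so $\mu\ge0$, and $\mu=0$ if $A$ maximizes $\omega$.

\begin{theorem}\label{thm:valuated}
Let $A$ and $B$ be bases of a valuated matroid $\omega$, and let $B_1,\dots,B_k$ be a partition of $B\setminus A$. Then there are a partition $A_1,\dots,A_k$ of $A\setminus B$ and exchange sequences from $B_i$ to $A_i$ $(i\in[k])$ whose losses add up to at most $\mu$. In particular, if $A$ maximizes $\omega$, then no step of these sequences decreases $\omega$.
\end{theorem}

Theorem~\ref{thm:valuated} also yields a version for interval orders (Corollary~\ref{cor:interval}), the preferences for which \cite{CKY} obtained a $1.5$-approximation. That version is false for general partial orders (Example~\ref{ex:poset}).

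The main tool, proved in Section~\ref{sec:tool}, concerns the distribution of items that may be unwanted and cannot be thrown away.

\begin{theorem}\label{thm:partition}
Let $f_1,\dots,f_k$ be \Mn-concave functions on the subsets of $A$, each finite on $\emptyset$. If
\[
\sum_{i=1}^k d_{f_i}(Y)\ge|Y|\qquad\text{for every }Y\subseteq A,
\]
then $A$ has a partition $A_1,\dots,A_k$ (empty parts allowed) with $A_i$ acceptable for $f_i$ for every $i$.
\end{theorem}

If $f_i$ is $0$ on the independent sets of a matroid and $-\infty$ elsewhere, then $d_{f_i}$ is the rank function. In this case Theorem~\ref{thm:partition} is the nontrivial direction of the matroid partition theorem of Edmonds and Fulkerson \cite{EF}.

The proof is not algorithmic, and we leave open whether the partition of Theorem~\ref{thm:ordered} can be found with polynomially many calls to an independence oracle. In Section~\ref{sec:alg} we give an efficient algorithm for represented matroids.

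\begin{theorem}\label{thm:alg}
Suppose that the matroid in Theorem~\ref{thm:ordered} has rank $r$ and is represented over a field, and that the coordinates of the elements of $A$ in the basis $B$ are given. Then the partition and the sequences can be found with $O(r^3)$ field operations.
\end{theorem}

Finally, we show in Section~\ref{sec:limits} that without optimality the existence of the partition has no good characterization, unless $\mathrm{NP}=\mathrm{coNP}$. For singleton parts, by contrast, it is a bipartite matching problem.

\begin{theorem}\label{thm:hard}
Consider a totally ordered matroid given by a rational matrix, disjoint bases $A$ and $B$, and a partition of $B$ into parts $B_i$ of size at most three. It is NP-complete to decide whether $A$ has a partition into parts $A_i$ with an improving exchange sequence from each $B_i$ to $A_i$.
\end{theorem}

\subsection{Related work}

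The closest results are the two that Theorem~\ref{thm:ordered} unifies \cite{CKY,GM}. For $k=2$, the Greene--Magnanti theorem is the multiple symmetric exchange property of Brylawski \cite{Bry}, Greene \cite{Gre} and Woodall \cite{Woo}. In that case $(A\setminus A_i)\cup B_i$ is automatically a base, so the inequality $w(A_i)\ge w(B_i)$ follows at once from the optimality of $A$. Murota's multiple exchange property \cite{Mur} gives the corresponding comparison for valuated matroids and $k=2$. These results compare only the two ends of an exchange.

Further unordered forms of the Greene--Magnanti theorem were given by Lee, Sviridenko and Vondr\'ak \cite{LSV} and by Laso\'n \cite{Las}. Such forms are used to analyse local search for the intersection of several matroids \cite{LSV,ST}. More recently, Oki and Schwarcz \cite{OS} generalized the multiple exchange property, and B\'erczi, Liu, Reis and Tarnawski \cite{BLRT} studied partitions into bases of nearly equal weight. Their balance condition is different from ours, which compares each part with a prescribed part of another base.

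We rely on the topological Hall theorem of Aharoni and Haxell \cite{AH} and Meshulam \cite{Mes}, which Aharoni and Berger \cite{AB} extended to matroids. Our new topological input is the connectivity bound in Lemma~\ref{lem:conn}. Claim~\ref{cl:force} in its proof is a standard substitutability property. The use of matching duality in Section~\ref{sec:general} is borrowed from inverse optimization \cite{SAO}. The algorithm of Section~\ref{sec:alg} refines the classical proof of the unordered theorem for matrices by Laplace expansion.

\section{Existence of a partition into acceptable sets}\label{sec:tool}

In this section we prove Theorem~\ref{thm:partition}. We identify a simplicial complex on $E$ with its geometric realization, the set of probability vectors in $\R^E$ whose support is a face. A complex is \emph{$j$-connected} if it has a vertex and every continuous map into it from a sphere of dimension at most $j$ is null-homotopic. In particular, $(-1)$-connected means having a vertex.

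\begin{theorem}[Topological Hall theorem \cite{AH,Mes}; see also \cite{AB}]\label{thm:hall}
Let $\cC$ be a simplicial complex on a set partitioned into classes $V_1,\dots,V_n$. Suppose that for every nonempty $I\subseteq[n]$, the subcomplex induced on $\bigcup_{i\in I}V_i$ is $(|I|-2)$-connected. Then $\cC$ has a face containing exactly one element of each class.
\end{theorem}

The next lemma lets the demand play the role of a rank function.

\begin{lemma}\label{lem:conn}
Let $f$ be an \Mn-concave function on the subsets of $E$, finite on $\emptyset$. Its acceptable sets form a simplicial complex $\cC$. If $m=d_f(E)\ge1$, then $\cC$ is $(m-2)$-connected.
\end{lemma}

\begin{proof}
Taking $Y=\emptyset$ in \eqref{eq:nat} shows that subsets of sets of finite value have finite value. Taking $X=Z'+x$ and $Y=Z$ then gives
\begin{equation}\label{eq:sub}
f(Z+x)-f(Z)\ \ge\ f(Z'+x)-f(Z')
\end{equation}
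whenever $Z\subseteq Z'$, $x\notin Z'$ and $f(Z'+x)$ is finite. Hence an ordering that certifies acceptability of a set does so for each of its subsets, and $\cC$ is a complex.

We may assume that the finite values of $f$ are distinct. Indeed, let $E=\{e_1,\dots,e_n\}$, and add the linear function with weight $\varepsilon(2^n+2^{j-1})$ on $e_j$, for a small $\varepsilon>0$. This preserves \eqref{eq:nat} and all strict inequalities between values. It breaks every tie, always in favour of the larger set if the sizes differ. So it changes neither $\cC$ nor $m$.

For $Z\in\cC$, let $D(Z)$ be the superset of $Z$ with the largest value, and put $U(Z)=D(Z)\setminus Z$. Thus $|U(\emptyset)|=m$.

\begin{claim}\label{cl:force}
For faces $Z\subseteq Z'$ of $\cC$, we have
\[
Z\cup U(Z)\in\cC,\qquad U(Z')\subseteq U(Z),\qquad |U(Z)|\ge m-|Z|.
\]
\end{claim}

\begin{proof}
Every $u\in U(Z)$ satisfies $f(D(Z))\ge f(D(Z)-u)$. By \eqref{eq:sub}, the elements of $U(Z)$ can therefore be added to $Z$ in any order without decreasing $f$. This proves the first assertion.

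For the other two, it is enough to show that if $Z'=Z+e$ with $e\notin Z$, then $U(Z')$ arises from $U(Z)$ by removing at most one element. This is clear if $e\in D(Z)$, since then $D(Z')=D(Z)$. Otherwise, apply \eqref{eq:nat} to $X=D(Z')$, $Y=D(Z)$ and $x=e$. The set $X-e+y$ contains $Z$, so its value is at most $f(Y)$. The set $Y+e-y$ contains $Z'$, because $y\notin X$, so its value is at most $f(X)$. Both bounds must be tight. As values are distinct, $X=Y+e-y$, that is, $U(Z')=U(Z)-y$.
\end{proof}

In particular, $U(\emptyset)$ is a nonempty face, which settles the case $m=1$. Let $m\ge2$, and let $\cK$ consist of the faces with at most $m-1$ vertices. By simplicial approximation, every map from a sphere of dimension at most $m-2$ into $\cC$ is homotopic to a map into $\cK$. So it suffices to show that the inclusion of $\cK$ in $\cC$ is null-homotopic.

For a nonempty set $Z$, let $\beta(Z)$ be the uniform probability vector on $Z$. For a point $z$ of $\cK$ and $t\in[0,1)$, let
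\[
Z_t=\{e\in E:\ z_e>t\,\|z\|_\infty\}.
\]
These sets are nonempty faces of $\cK$, and they shrink as $t$ grows. By Claim~\ref{cl:force}, each $U(Z_t)$ is nonempty. For $s\in[0,1]$, define the probability vector
\[
H_s(z)=\int_0^s\beta(U(Z_t))\,dt+\int_s^1\beta(Z_t)\,dt .
\]
If $z^{(n)}\to z$, then for all but finitely many $t$, the set $Z_t$ of $z^{(n)}$ is eventually equal to that of $z$. Hence $H$ is continuous in $(s,z)$, by dominated convergence.

Let $s<1$. For $t\le s$ we have $Z_t\supseteq Z_s$, and so $U(Z_t)\subseteq U(Z_s)$. For $t\ge s$ we have $Z_t\subseteq Z_s$. Thus $H_s(z)$ is supported on the face $Z_s\cup U(Z_s)$. Likewise, $H_1(z)$ is supported on the face $U(\emptyset)$. Therefore $H$ is a homotopy within $\cC$.

The support of $H_0(z)$ lies in that of $z$, so straight segments give a homotopy from the inclusion to $H_0$. The map $H_1$ is null-homotopic, because its image lies in a single simplex.
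\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
For $X\subseteq A\times[k]$, write $X_i=\{a:(a,i)\in X\}$ and $g(X)=\sum_i f_i(X_i)$. The function $g$ is \Mn-concave. Let $\cC$ be its complex of acceptable sets, with one class $\{a\}\times[k]$ for each $a\in A$.

For nonempty $Y\subseteq A$, we have $d_g(Y\times[k])=\sum_i d_{f_i}(Y)\ge|Y|$. Applying Lemma~\ref{lem:conn} to the restriction of $g$, we see that the subcomplex induced on $Y\times[k]$ is $(|Y|-2)$-connected. By Theorem~\ref{thm:hall}, some $X\in\cC$ contains exactly one element of each class. Then $X_1,\dots,X_k$ partition $A$. An ordering of $X$ along which $g$ does not decrease induces an ordering of each $X_i$ along which $f_i$ does not decrease.
\end{proof}

\section{Improving exchanges for a partition of a base}\label{sec:exchange}

We now prove Theorems~\ref{thm:ordered} and~\ref{thm:valuated}. Replacing $\omega$ by the valuated matroid $X\mapsto\omega(X\cup(A\cap B))$ on the symmetric difference of $A$ and $B$, we may assume that $A\cap B=\emptyset$ and $S=A\cup B$.

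\subsection{The case without loss}

\begin{lemma}\label{lem:noloss}
Suppose that $\omega(A-a+b)\le\omega(A)$ for all $a\in A$ and $b\in B$. Then there are a partition $A_1,\dots,A_k$ of $A$ and exchange sequences from $B_i$ to $A_i$ along which $\omega$ never decreases.
\end{lemma}

\begin{proof}
Number the elements of $S$, listing those of $B$ first, and add the linear function with weight $\varepsilon2^j$ on the $j$th element. For small $\varepsilon>0$, a step that does not decrease the new function does not decrease the old one. So we may assume that distinct bases have distinct values, and that
\begin{equation}\label{eq:strict}
\omega(A-a+b)<\omega(A)\qquad(a\in A,\ b\in B).
\end{equation}

An \emph{$i$-completion} of $X\subseteq A$ is a set $T\subseteq S$ with $T\cap A=X$ and $T\supseteq B\setminus B_i$. Let $f_i(X)$ be the largest value of $\omega$ on an $i$-completion of $X$. Then $f_i(\emptyset)=\omega(B)$.

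\begin{claim}\label{cl:nat}
Each $f_i$ is \Mn-concave.
\end{claim}

\begin{proof}
Let $X,Y$ have finite values, attained by the $i$-completions $T,T'$, and let $x\in X\setminus Y$. Apply \eqref{eq:val} to $T$, $T'$ and $x$, obtaining $y\in T'\setminus T$. If $y\in A$, then $y\in Y\setminus X$, and the two new sets are $i$-completions of $X-x+y$ and $Y+x-y$. Otherwise $y\in B_i$, and they are $i$-completions of $X-x$ and $Y+x$. In either case \eqref{eq:nat} follows.
\end{proof}

\begin{claim}\label{cl:demand}
For every $Y\subseteq A$, we have $\sum_i d_{f_i}(Y)\ge|Y|$.
\end{claim}

\begin{proof}
Let $G$ be the best base contained in $B\cup Y$. We first show that $Y\subseteq G$. If $a\in Y\setminus G$, then \eqref{eq:val} gives $b\in G\setminus A$ with
\[
\omega(A)+\omega(G)\le\omega(A-a+b)+\omega(G+a-b).
\]
This contradicts \eqref{eq:strict} and the choice of $G$. Consequently $|B\setminus G|=|Y|$.

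Let $G_i$ be the best base with $B\setminus B_i\subseteq G_i\subseteq B\cup Y$. Then $G_i\cap A$ maximizes $f_i$ among the subsets of $Y$, so
\[
d_{f_i}(Y)\ge|G_i\cap A|=|B_i\setminus G_i|.
\]
Suppose that some $b\in B_i\setminus G$ belongs to $G_i$. By \eqref{eq:val}, there is $z\in G\setminus G_i$ with
\[
\omega(G_i)+\omega(G)\le\omega(G_i-b+z)+\omega(G+b-z).
\]
Both sets on the right lie in $B\cup Y$, and the first contains $B\setminus B_i$. Their values are therefore smaller than $\omega(G_i)$ and $\omega(G)$, respectively, a contradiction. Thus $B_i\setminus G\subseteq B_i\setminus G_i$, and $d_{f_i}(Y)\ge|B_i\setminus G|$. Summing over $i$ proves the claim.
\end{proof}

By Theorem~\ref{thm:partition}, $A$ has a partition with each $A_i$ acceptable for $f_i$. Since $f_i(A_i)$ is finite, $|A_i|\le|B_i|$. As $|A|=|B|$, equality holds for every $i$.

Fix $i$, and let $a_1,\dots,a_s$ be an ordering of $A_i$ along which $f_i$ does not decrease. Let $T_j$ be the best $i$-completion of $X_j=\{a_1,\dots,a_j\}$. Then $T_0=B$ and $\omega(T_0)\le\dots\le\omega(T_s)$. It remains to check that consecutive bases differ by one exchange.

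Apply \eqref{eq:val} to $T_j$, $T_{j-1}$ and $a_j$. The resulting element $b_j\in T_{j-1}\setminus T_j$ lies in $B_i$. The sets $T_j-a_j+b_j$ and $T_{j-1}+a_j-b_j$ are $i$-completions of $X_{j-1}$ and $X_j$, and their total value is at least that of the two best completions. So they are the best completions, and $T_j=T_{j-1}-b_j+a_j$.
\end{proof}

\subsection{Arbitrary bases, total orders and interval orders}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:valuated}]
By Egerv\'ary's duality theorem for weighted bipartite matching \cite[Chapter~17]{Sch}, there is $p\colon S\to\R_{\ge0}$ with $p(S)=\mu$ such that
\[
p(a)+p(b)\ge\omega(A-a+b)-\omega(A)\qquad(a\in A,\ b\in B).
\]
The valuated matroid $\omega'(X)=\omega(X)+p(X\cap A)-p(X\cap B)$ satisfies the hypothesis of Lemma~\ref{lem:noloss}. In the sequences that the lemma provides for $\omega'$, a step exchanging $b$ for $a$ decreases $\omega$ by at most $p(a)+p(b)$. Each element of $S$ occurs in exactly one step, so the total loss is at most $p(S)=\mu$.
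\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
Choose weights with $w(s)>w(t)$ whenever $s\succ t$, and let $\omega$ be the weight function on bases. It is maximized by $A$. By Theorem~\ref{thm:valuated}, there are sequences in which every step has $w(a_j)\ge w(b_j)$. This means that $a_j\succ b_j$.
\end{proof}

\begin{corollary}\label{cor:interval}
Let $\succ$ be an interval order on the ground set of a matroid, and let $A,B$ be bases. Suppose that $b\not\succ a$ whenever $a\in A\setminus B$, $b\in B\setminus A$ and $A-a+b$ is a base. Then for every partition $B_1,\dots,B_k$ of $B\setminus A$, there are a partition $A_1,\dots,A_k$ of $A\setminus B$ and exchange sequences from $B_i$ to $A_i$ with $b_j\not\succ a_j$ at every step.
\end{corollary}

\begin{proof}
Take intervals $[l_s,u_s]$ representing the order. Let $w(s)=u_s$ for $s\in A$, and $w(s)=l_s$ otherwise. For $a\in A$ and $b\notin A$, the conditions $b\not\succ a$ and $w(a)\ge w(b)$ are equivalent. Hence $\mu=0$, and Theorem~\ref{thm:valuated} applies.
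\end{proof}

\begin{remark}
One may prescribe the partition of $A\setminus B$ instead of that of $B\setminus A$. To see this, apply Theorem~\ref{thm:valuated} to the dual valuated matroid $X\mapsto\omega(S\setminus X)$, with $S\setminus A$ and $S\setminus B$ in the roles of $A$ and $B$, and take complements.
\end{remark}

\section{An algorithm for represented matroids}\label{sec:alg}

In this section we prove Theorem~\ref{thm:alg}. We begin with a criterion that is valid in every totally ordered matroid.

\begin{lemma}\label{lem:criterion}
Let $B$ be a base, and let $B'\subseteq B$ and $A'\subseteq S\setminus B$ have the same size. Suppose that for each $a\in A'$ the set
\[
J_a=(B\setminus B')\ \cup\ \{b\in B': b\succ a\}\ \cup\ \{a'\in A': a'\preceq a\}
\]
is independent. Then there is an improving exchange sequence from $B'$ to $A'$ that inserts the elements of $A'$ from worst to best.
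\end{lemma}

\begin{proof}
When $a$ is due to be inserted, its fundamental circuit in the current base lies in $B\cup\{a'\in A':a'\preceq a\}$. The circuit is not contained in $J_a$, so it contains some $b\in B'$ with $a\succ b$. Exchange $b$ for $a$.
\end{proof}

\subsection{Description of the algorithm}

After contracting $A\cap B$, we may assume that $A$ and $B$ are disjoint bases of a vector space $V$. Let $\pi_i\colon V\to\spn(B_i)$ be the projection that sets all coordinates outside $B_i$ to zero. The algorithm maintains a basis $Q$ of $V$. Initially $Q=A$, and all the sets $A_i$ are empty. The elements $a\in A$ are processed \emph{from worst to best}, as follows.
\begin{enumerate}
\item Choose $i\in[k]$ with $\pi_i(a)\notin\spn(Q-a)$.
\item Add $a$ to $A_i$, and replace $a$ by $\pi_i(a)$ in $Q$.
\end{enumerate}
The vectors $\pi_i(a)$ need not be elements of the matroid. This is where the representation is used.

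\subsection{Proof of correctness}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Step~1 is always possible, since $a=\sum_i\pi_i(a)$ and $a\notin\spn(Q-a)$. Step~2 keeps $Q$ a basis. At the end, $Q$ contains $|A_i|$ vectors of $\spn(B_i)$. Thus $|A_i|\le|B_i|$ for each $i$, and equality follows by counting.

Fix $a\in A_i$, and consider $Q$ just after $a$ has been processed. It contains all elements of $A$ better than $a$, together with the vectors $\pi_i(a')$ for $a'\in A_i$ with $a'\preceq a$. Since $A$ is optimal, the former span every $b\in B$ with $b\succ a$. Hence these vectors $\pi_i(a')$, together with $\{b\in B_i:b\succ a\}$, are linearly independent. The kernel of $\pi_i$ has basis $B\setminus B_i$, so this says exactly that the set $J_a$ of Lemma~\ref{lem:criterion} is independent for $B'=B_i$ and $A'=A_i$. The lemma gives the required sequence.

For the running time, maintain the inverse of the matrix of $Q$. It takes $O(r^3)$ operations to compute initially. In each round, one of its rows gives the coefficient of $a$ in all the vectors $\pi_i(a)$, and one pivot updates it in $O(r^2)$ operations. The exchange sequences take at most $r$ further pivots in total.
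\end{proof}

\section{Limits of the exchange theorem}\label{sec:limits}

\subsection{Structural observations}

Our examples use the ordered graphic matroid of $K_4$ considered in \cite{CKY}. On the vertex set $\{1,2,3,4\}$, let
\[
A=\{12,23,34\},\qquad B=\{13,14,24\},\qquad 12\succ23\succ13\succ34\succ14\succ24.
\]
In the tree $A$, the edge $13$ can replace $12$ or $23$, the edge $24$ can replace $23$ or $34$, and $14$ can replace any edge. So $A$ is optimal. In the tree $B$, the edge $12$ can replace $14$ or $24$, the edge $34$ can replace $13$ or $14$, and $23$ can replace any edge.

The unordered theorem can be proved by splitting off one part at a time with a symmetric exchange. The first example shows that this method can miss every solution of the ordered problem.

\begin{example}\label{ex:peel}
For singleton parts, the instance above has a unique solution. The edge $34$ must replace $14$, because $13\succ34$. Then $12$ must replace $24$, and $23$ replaces $13$. The second of these exchanges is not symmetric, since $A-12+24$ is a triangle.

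Now take the direct sum of three copies, indexed modulo $3$, with any total order that extends the three orders. Let $B_i$ consist of the edge $13$ of copy $i$, the edge $14$ of copy $i+1$, and the edge $24$ of copy $i+2$. Each exchange takes place within a copy, and each part has one edge in every copy. So the partition in Theorem~\ref{thm:ordered} is again unique. For every $i$, the set $(A\setminus A_i)\cup B_i$ contains a triangle, and hence is not a base.
\end{example}

The second example shows that Corollary~\ref{cor:interval} does not extend to all partial orders, and that in Theorem~\ref{thm:ordered} the parts cannot be judged by different orders.

\begin{example}\label{ex:poset}
Use singleton parts in one copy of $K_4$. Let the only comparabilities be $13\succ34$ and $24\succ12$. No exchange improves $A$. But if no step may be worsening, then both $12$ and $34$ can only replace $14$.

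The same conflict arises if the part $\{13\}$ is judged by the original total order and the part $\{24\}$ by $34\succ23\succ24\succ12\succ14\succ13$. Yet $A$ is optimal for both orders.
\end{example}

\subsection{NP-completeness without optimality}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Membership in NP is clear. We reduce from \textsc{3-sat}, with three distinct variables in each clause.

For a variable with $n\ge1$ occurrences, take a directed cycle of length $2n+2$ whose vertices are alternately \emph{high} and \emph{low}. Let $A$ be the set of vertices of all these cycles. In each cycle there are exactly two bijections that give every edge one of its endpoints. Giving each edge its head represents the value true, and giving each edge its tail represents false. For every occurrence of a literal, reserve a separate edge that receives a high vertex exactly when the literal is true.

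For an edge $e$, let $\lambda_e\in\mathbb Q^A$ be the row vector with entry $2$ at the head of $e$, entry $1$ at its tail, and zeros elsewhere. These rows form a nonsingular matrix, by diagonal dominance. We form the rows of a matrix $P$, grouped into parts, as follows.
\begin{itemize}
\item A clause with reserved edges $e,f,g$ gives a part with two \emph{low} rows $\lambda_e+\lambda_g$ and $\lambda_f+\lambda_g$, and one \emph{high} row $\lambda_g$.
\item An unreserved edge $e$ gives a part with the single low row $\lambda_e$.
\end{itemize}
The matrix $P$ is nonsingular. Take the column matroid of $[\,I\mid P\,]$, and let $B$ be the set of columns of $I$, identified with the rows of $P$. Order the elements so that the high vertices are best, followed by the high rows, the low vertices, and the low rows.

Suppose that the required partition exists. For each part, the submatrix of $P$ with rows $B_i$ and columns $A_i$ is nonsingular. Undoing the row operations shows that $A_i$ can be matched to the edges of that part, each vertex to an incident edge. Together these matchings define a truth assignment. The high row of a clause can only be replaced by a high vertex. So one of the three edges of the clause receives a high vertex, and the clause is satisfied.

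Conversely, take a satisfying assignment, and let $A_i$ consist of the vertices received by the edges of the $i$th part. For a singleton part, the exchange is feasible and improving. For a clause, the three edges lie in different cycles. Hence the columns of $A_i$ on the rows $B_i$ are nonzero multiples of
\[
(1,0,0)^{\mathsf T},\qquad(0,1,0)^{\mathsf T},\qquad(1,1,1)^{\mathsf T},
\]
with the high row listed last. These columns are independent, and any two of them remain independent on the two low rows. At most two of the three vertices are low, so the hypothesis of Lemma~\ref{lem:criterion} holds. The lemma gives an improving exchange sequence for the part.
\end{proof}

\end{document}
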